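# Robust Mean Estimation Without a Global Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

In online robust mean estimation, $n$ sensors report on $T$ rounds and an $\epsilon$-fraction of the sensors are malicious. The mean of each round must be estimated from that round and the earlier ones. It is known that the total error can be kept almost independent of $T$. We ask which property of time is responsible. To this end, we replace the linear order by a directed graph that specifies which rounds each estimate may use. The clean data is only assumed to have bounded covariance.

Let $\alpha$ be the largest number of rounds none of which sees another. For every partial order, the optimal error is $\Theta(\sqrt{\epsilon\alpha})$. Our two main results show that both sides of this picture change without transitivity.

First, there is a tournament on which every estimator has error $\Omega(\epsilon T^{1/18})$, with any number of sensors, even though $\alpha=1$. Polynomial error also occurs for an online learner that merely forgets some past rounds, with $\alpha\le3$.

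Second, expansion can partly substitute for order. On a $\Delta$-regular graph with $\Delta\le T/2$ and nontrivial eigenvalues at most $\nu$ in absolute value, we achieve error $O(\sqrt{\epsilon T\nu/\Delta})$. This gives the optimal rate $\Theta(\sqrt\epsilon\,T^{1/3})$ on a family of graphs in which no three rounds can be put in time order.

## 1 Introduction

### 1.1 Motivation and Background

Suppose that an $\epsilon$-fraction of a sample has been corrupted, and that the clean distribution has covariance at most $I$. Its mean can then be estimated to $\ell_2$-error $O(\sqrt\epsilon)$ in any dimension [DKK+17, SCV18]. The estimator must examine the coordinates jointly. If it treats $T$ blocks of coordinates separately, the same corrupted samples can mislead it in every block, and the error grows to order $\sqrt{\epsilon T}$.

Kane, Diakonikolas, Xiao and Liu [KDXL24] discovered that one-sided access to the other blocks is nearly enough. In their online model, the estimate of block $t$ depends only on blocks $1,\dots,t$. They obtain error $O(\sqrt\epsilon\log T)$. Informally, a sensor that distorts one round loses credibility in all later rounds.

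This explanation makes little use of the order of the rounds. It seems to need only that, of any two rounds, one can examine the other. Whether this is true matters in systems that have no global order.

**Monitoring with incomplete records.** Consider several agencies that rely on the same sensors. Before publishing an estimate, an agency can consult some of the raw data behind other estimates. If all records are forwarded, but with delays, then "was available for" is a partial order, as in [Lam78]. If records cannot be passed to third parties, or are sometimes deleted, the relation is not even transitive.

**Problem setup.** The following model covers these situations.

**Definition 1 (View Graph).** A *view graph* $G$ assigns to each round $j\in[T]$ a set $N(j)\subseteq[T]$ containing $j$. We say that $j$ *sees* $k$ if $k\in N(j)$.

- A set of rounds is *independent* if none of them sees another. The largest size of such a set is $\alpha(G)$.
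- A set of rounds is a *chain* if it can be ordered so that each sees all earlier ones.
- The *fractional chain cover number* $\chi(G)$ is the least total weight of a nonnegative weighting of chains that covers every round with weight $1$.

**Definition 2 (Robust Mean Estimation on a View Graph).** We draw $n$ independent samples from a distribution on $(\mathbb R^d)^T$ with mean $\mu^*$ and covariance at most $I$. An adversary who knows $G$ and the samples replaces up to $\epsilon n$ of them, producing $x^{(1)},\dots,x^{(n)}$. A *$G$-estimator* outputs $\hat\mu=(\hat\mu_1,\dots,\hat\mu_T)$, where $\hat\mu_j$ depends only on the blocks $x^{(i)}_k$ with $i\in[n]$ and $k\in N(j)$, and on shared randomness.

We let $\mathrm{Err}(G,\epsilon)$ be the infimum of all $e$ with the following property. For every $d$, there are an $n$ and a $G$-estimator that achieve $\|\hat\mu-\mu^*\|\le e$ with probability at least $9/10$, for all such distributions and adversaries.

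The offline problem is the case $N(j)=[T]$, and the online problem is the case $N(j)=[j]$. Both have $\alpha=1$. So does every *tournament*, that is, every view graph in which exactly one of any two rounds sees the other. We ask:

> *Is the error governed by the number of rounds that are unaware of each other? If not, is it governed by how well the rounds can be arranged in time order?*

### 1.2 Our Results

The answer to both questions is yes for transitive view graphs and no in general. Throughout, $\epsilon$ is at most a small universal constant. Our upper bounds hold for $n\ge CM\log(2M)/\epsilon$, where $M=Td$. Our lower bounds hold for $d=1$ and every $n$.

The first theorem is the baseline for the other two.

**Theorem 1 (Optimal Error for Partial Orders).** *Every view graph satisfies*
$$\Omega\big(\sqrt{\epsilon\,\alpha(G)}\big)\le \mathrm{Err}(G,\epsilon)\le O\big(\sqrt{\epsilon\,\chi(G)}\big).$$
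*If $G$ is transitive, then $\mathrm{Err}(G,\epsilon)=\Theta(\sqrt{\epsilon\,\alpha(G)})$.*

For the linear order, this is the bounded-covariance bound of [KDXL24] without its logarithm. Our first main result shows that transitivity cannot be dropped.

**Theorem 2 (Pairwise Visibility Is Not Enough).** *There is a universal $c>0$ such that, for every fixed $\epsilon$ and all sufficiently large $T$, the following view graphs on $[T]$ exist.*

- *(a) A tournament with $\mathrm{Err}(G,\epsilon)\ge c\,\epsilon\,T^{1/18}$.*
- *(b) A graph with $N(j)\subseteq[j]$ for all $j$, with $\alpha(G)\le3$, and with $\mathrm{Err}(G,\epsilon)\ge c\,\epsilon\,T^{1/36}$.*
- *(c) An undirected graph with $\alpha(G)\le2$ and $\mathrm{Err}(G,\epsilon)\ge T^{c/\log^*T}$.*

The first two examples are close to the online model. In (a), only $O(T^{2/3})$ pairs at each round are reversed. In (b), each round forgets only $O(T^{4/9})$ earlier rounds.

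Our second main result is an estimator that makes no use of chains. Theorem 6 gives a version for weighted directed graphs.

**Theorem 3 (Estimation on Expanders).** *Let $G$ be an undirected $\Delta$-regular graph, not counting loops, with $1\le\Delta\le T/2$. Suppose its nontrivial eigenvalues have absolute value at most $\nu$. Then*
$$\mathrm{Err}(G,\epsilon)=O\big(\sqrt{\epsilon\,T\nu/\Delta}\big).$$

The quantity $T\nu/\Delta$ is the usual spectral (Hoffman-type) upper bound on $\alpha(G)$. Hence Theorem 3 is optimal whenever that bound is tight up to a constant.

**Corollary 4.**

- *(a) For infinitely many $T$, there is a triangle-free graph with $\mathrm{Err}(G,\epsilon)=\Theta(\sqrt\epsilon\,T^{1/3})$. Here $\chi(G)\ge T/2$.*
- *(b) For fixed $\epsilon$, a uniformly random tournament satisfies, with probability $1-o(1)$,*
$$\Omega\big(\epsilon(\log T)^{1/18}\big)\le\mathrm{Err}(G,\epsilon)\le O\big(\sqrt\epsilon\,T^{1/4}\big).$$
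  *Here $\chi(G)=\Omega(T/\log T)$.*

Thus each inequality in Theorem 1 can be loose by a power of $T$. Moreover, almost no tournament admits error independent of $T$.

### 1.3 Overview of Techniques

For Theorem 1, we run an entropy potential along each chain and apply Dilworth's theorem.

For Theorem 2, we use a sparse bipartite expander of high girth between sensor types and rounds. Each round has a hidden sign, and each edge carries a random $\pm1$ reading. Honest readings lean slightly toward the hidden sign. Malicious readings oppose it, and the two effects cancel. Expansion gives the honest data bounded covariance, although its mean is large. On a subtree of the expander, the readings reveal nothing about any single sign.

It therefore suffices to hide from each round a set of rounds that surrounds it, so that its component in what remains is a tree. The difficulty is that, in a tournament, no two rounds may be hidden from each other. We resolve this with a rule based on the pattern of increases and decreases along short paths.

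For Theorem 3, note that round $j$ can apply an offline estimator to its whole view. The result may be poor on block $j$, but it is very accurate on an average block of the view. We use these estimates as labels. Round $j$ fits sensor weights that reproduce the labels, and then applies the weights to its own block.

Expansion implies that most rounds find nearly the same weights as a hypothetical learner that sees every block and every true label. To make this work for unbounded outliers, we measure the fit in Hellinger distance and regularize with a logarithmic barrier.

### 1.4 Prior and Related Work

**Robust mean estimation.** The closest work is [KDXL24], which introduced the online model. We use the offline estimators of [DKK+17, SCV18] as a black box. Choudhary, Kolluri and Saxena [CKS24] attack filters that process disjoint chunks of coordinates separately. The lower bound in Theorem 1 is an information-theoretic form of that phenomenon. We know of no earlier treatment of general view graphs.

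**Graphs of side information.** For bandits with directed feedback graphs that have all loops, the independence number determines the regret up to logarithms [MS11, ACDK15]. Tournaments are also easy for learning averages over neighborhoods [BBC+26]. Theorem 2 shows that robust estimation behaves differently. The two bounds of Theorem 1 are analogous to the basic bounds for index coding [BBJK11].

**Sources of our tools.** Our hard instance is a bipartite variant of the labeled stochastic block model [HLM12]. It is well known that tree-like neighborhoods in balanced block models are uninformative; see [KMS16]. Theorem 2(c) uses the path coloring of Cole and Vishkin [CV86]. The potential in Section 3 is modeled on positivity arguments from $H^\infty$ filtering [HSK96]. Section 5 uses the stability of regularized minimization, as in [BE02], and the standard duality-gap calculation for logarithmic barriers [BV04].

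### 1.5 Discussion and Open Problems

We do not determine $\mathrm{Err}(G,\epsilon)$ for every graph, and we do not claim that the exponents in Theorem 2 are optimal.

**Question 1.** Is there a $c>0$ such that every tournament admits error $O(T^{1/2-c})$?

Our hard instances have dependent rounds, whereas [KDXL24] obtain stronger guarantees when the rounds are independent.

**Question 2.** For identity covariance Gaussians, does every tournament admit error independent of $T$?

## 2 Preliminaries

**Basic Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $J$ for the all-ones matrix. For a quantity $f$ indexed by sensors, $\langle f\rangle=\frac1n\sum_if^{(i)}$. Operations inside the brackets are performed sensor by sensor, with $0/0=0$. A subscript $S\subseteq[T]$ denotes restriction to the blocks in $S$. For nonnegative $v,w\in\mathbb R^n$, the Hellinger distance is
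$$d_H(v,w)=\big\langle(\sqrt v-\sqrt w)^2\big\rangle^{1/2}.$$
Our estimators are defined by convex programs, which we regard as solved exactly.

**A Deterministic Condition.** We use Theorem 1.4 of [DKP20] in the following form. Let $n\ge CM\log(2M)/\epsilon$. For some $\epsilon'=\Theta(\epsilon)$ with $\epsilon'\ge\epsilon$, with probability at least $9/10$ the clean sample has a subset $S'$ of size at least $(1-\epsilon')n$ with the following property. Every subset of $S'$ of relative size at least $1-2\epsilon'$ has covariance $O(1)\cdot I$ and mean within $O(\sqrt\epsilon)$ of $\mu^*$.

Choose $\lceil(1-2\epsilon')n\rceil$ uncorrupted members of $S'$. After rescaling the data and $\epsilon$ by constant factors, we may assume the following in all upper bounds.

> There is a set of exactly $(1-\epsilon)n$ observed samples whose covariance is at most $I$. The goal is to estimate its mean $\mu$.

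Let $g\in\{0,1\}^n$ be the indicator of this set. The condition is preserved under restriction to any $S\subseteq[T]$. Hence the deterministic offline filter computes, from the blocks in $S$ alone, a vector $c_S$ with
$$\|c_S-\mu_S\|\le C_0\sqrt\epsilon. \tag{1}$$
Here $C_0\ge1$ is universal; see [SCV18] or [DKP20, Theorem 1.3]. We assume $\epsilon\le\min(1/10,C_0^{-2})$.

**Feasible Weights.** Define the linear map $m_S(v)=\langle v\,x_S\rangle/(1-\epsilon)$ and the compact convex set
$$F_S=\Big\{v\in[0,1]^n:\ \langle v\rangle=1-\epsilon,\ \ \big\langle v\,(x_S-c_S)(x_S-c_S)^\top\big\rangle\preceq2I\Big\}.$$
Both depend only on the blocks in $S$. We write $m_k$ and $F_k$ when $S=\{k\}$. We have $m_S(g)=\mu_S$, and $g\in F_S$ by (1).

**Lemma 1.** *Let $v,v'\in F_S$, and let $u=(1-\theta)v+\theta v'$ with $0<\theta<1$. Then*
$$\|m_S(v-v')\|^2\le3\big\langle(v-v')^2/u\big\rangle\qquad\text{and}\qquad\|m_S(v-v')\|^2\le12\,d_H(v,v')^2.$$

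*Proof.* Put $h=v-v'$, so that $\langle h\rangle=0$. Since $u\in F_S$, Cauchy–Schwarz gives, for every unit vector $z$,
$$\langle h\,z^\top x_S\rangle^2=\langle h\,z^\top(x_S-c_S)\rangle^2\le2\langle h^2/u\rangle.$$
The first bound follows because $2/(1-\epsilon)^2\le3$. For the second, take $\theta=1/2$ and use $(\sqrt v+\sqrt{v'})^2\le4u$. ∎

## 3 Optimal Error for Partial Orders

This section proves Theorem 1. We start with a single chain.

**Lemma 2.** *For every chain $C$, there are estimates $\hat\mu^C_j$, $j\in C$, each computable from the view of $j$, such that $\sum_{j\in C}\|\hat\mu^C_j-\mu_j\|^2\le7\epsilon$.*

*Proof.* Relabel the chain as $1,\dots,|C|$, so that $[t]\subseteq N(t)$. Let $K_0=[0,1]^n$ and $K_t=K_{t-1}\cap F_{[t]}$. Starting from $\Phi_0(v)=7\langle v\log v-v+1\rangle\ge0$, define
$$v_t=\operatorname*{argmin}_{v\in K_t}\Phi_{t-1}(v),\qquad\hat\mu^C_t=m_t(v_t),\qquad\Phi_t(v)=\Phi_{t-1}(v)-\|m_t(v-v_t)\|^2.$$
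Round $t$ can compute $v_1,\dots,v_t$ from its view.

Consider a segment in $K_t$ whose endpoints differ by $h\ne0$. At an interior point $u$, the second derivative of $\Phi_t$ along the segment is
$$7\langle h^2/u\rangle-2\|m_{[t]}(h)\|^2,$$
which is positive by Lemma 1. So $\Phi_t$ is strictly convex on $K_t$, and all the minimizers above are unique.

For $v\in K_t$ and $0<\theta\le1$, convexity and the choice of $v_t$ give
$$\theta\big(\Phi_t(v)-\Phi_t(v_t)\big)\ge\Phi_t\big(v_t+\theta(v-v_t)\big)-\Phi_t(v_t)\ge-\theta^2\|m_t(v-v_t)\|^2.$$
Dividing by $\theta$ and letting $\theta\to0$ shows that $v_t$ also minimizes $\Phi_t$ on $K_t$. Therefore
$$\min_{K_t}\Phi_t=\Phi_{t-1}(v_t)\ge\min_{K_{t-1}}\Phi_{t-1}\ge\dots\ge0.$$
Since $g\in K_{|C|}$, we get $0\le\Phi_{|C|}(g)=7\epsilon-\sum_t\|\mu_t-\hat\mu^C_t\|^2$. ∎

All of our lower bounds use the next reduction.

**Lemma 3.** *Let $S\subseteq[T]$ and $b,e\ge0$. Let $s$ be uniform on $\{\pm1\}^S$, and let $Q$ be a random distribution on $\mathbb R^T$, defined jointly with $s$. Suppose that:*

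1. *For each $j\in S$, the marginal $Q_{N(j)}$, as a random object, is independent of $s_j$.*
2. *With probability at least $9/10$, we have $Q=(1-\eta)P+\eta B$, where $\eta\le\epsilon/20$ and $P$ has covariance at most $I$ and mean $\mu^*$ with $\|\mu^*_S-bs\|\le e$.*

*Then $\mathrm{Err}(G,\epsilon)\ge b\sqrt{|S|}/2-e$.*

*Proof.* Run any $G$-estimator on $n$ independent samples from $Q$. By the first condition, $s_j\hat\mu_j\le0$ with probability at least $1/2$ for each $j\in S$. So, with probability at least $1/3$, this happens for at least a quarter of $S$. In that event, $\|\hat\mu_S-bs\|\ge b\sqrt{|S|}/2$.

We can therefore fix an outcome $(s,Q)$ that satisfies the second condition and for which this event has probability at least $1/3-1/10$.

Let the clean distribution be $P$. The adversary independently replaces each sample, with probability $\eta$, by a sample from $B$. It does nothing if this would exceed its budget, which by Markov's inequality has probability at most $1/20$. The error is then at least $b\sqrt{|S|}/2-e$ with probability at least $1/3-1/10-1/20>1/10$. ∎

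*Proof of Theorem 1.* For the upper bound, take an optimal fractional cover $(a_C)$ and output $\hat\mu_j=\sum_{C\ni j}a_C\hat\mu^C_j$. Convexity and Lemma 2 give $\|\hat\mu-\mu\|^2\le7\epsilon\,\chi(G)$.

For the lower bound, let $S$ be a maximum independent set and let $\eta=\epsilon/20$. All coordinates outside $S$ are zero. Under $P$, the coordinates in $S$ are independent, and coordinate $j$ equals $s_j/\sqrt\eta$ with probability $\eta/(1-\eta)$ and is zero otherwise. Its variance is $(1-2\eta)/(1-\eta)^2\le1$. Let $B$ be the point mass at $-s/\sqrt\eta$.

Under $Q=(1-\eta)P+\eta B$, coordinate $j\in S$ takes each of the values $\pm1/\sqrt\eta$ with probability $\eta$. The other coordinates in $N(j)$ vanish. So Lemma 3 applies with $b=\sqrt\eta/(1-\eta)$ and $e=0$.

Finally, suppose $G$ is transitive. Order each class of mutually visible rounds arbitrarily. This gives a partial order of width $\alpha(G)$, so $\chi(G)\le\alpha(G)$ by Dilworth's theorem. ∎

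## 4 Lower Bounds Without Transitivity

This section proves Theorem 2. We first give a combinatorial condition that forces large error, and then construct view graphs that satisfy it. Both steps use the following graphs. The appendix derives them from [LPS88].

**Lemma 4.** *For every $x$ above a universal constant and every integer $\ell\ge3$, there is an $r$-regular bipartite graph $\Gamma$ with $x<r\le2x+1$ and girth greater than $4\ell$. It has $T_0\le32(2x)^{3\ell}$ vertices on each side, and its biadjacency matrix $A$ satisfies*
$$\|A-(r/T_0)J\|\le2\sqrt r.$$

Given $T$ and $\ell$, we choose $x$ so that $32(2x)^{3\ell}=T$. Then $T_0\le T$ and $r=\Theta(T^{1/(3\ell)})$. We always have $\ell=O(\log^*T)$, so $r\ge\log T$ for large $T$.

We call the vertices on one side of $\Gamma$ *points* and identify them with the rounds $1,\dots,T_0$. The vertices on the other side are *lines*, and they index the rows of $A$. A *route* of length $t$ is a path in $\Gamma$ with $2t$ edges that starts at a point. We record it by its points $(j_0,\dots,j_t)$.

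### 4.1 A Hard Instance for Isolating Graphs

**Definition 3.** A view graph is *isolating* if, for every point $j$, every route of length $\ell$ from $j$ contains a point that $j$ does not see.

**Theorem 5.** *Every isolating view graph satisfies $\mathrm{Err}(G,\epsilon)\ge c\,\epsilon\sqrt r-1$, where $c>0$ is universal.*

Let $\beta=\epsilon/400$ and $\gamma=\beta/(1-\beta)$. Give the points independent uniform signs $s_j$. Independently, declare each line *bad* with probability $\beta$ and *good* otherwise. Put $u_i=-1$ for a bad line and $u_i=\gamma$ for a good line, so that $\mathbf E u_i=0$.

Given $u$ and $s$, draw a $T_0\times T_0$ matrix $Z$ with independent entries. If $ij$ is an edge of $\Gamma$, then $Z_{ij}\in\{\pm1\}$ has mean $u_is_j$. Otherwise $Z_{ij}=0$.

**Lemma 5.** *If $G$ is isolating, then for every point $j$ the columns of $Z$ in $N(j)$ are jointly independent of $s_j$.*

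*Proof.* Delete from $\Gamma$ the points outside $N(j)$. In the remaining graph, every vertex in the component of $j$ is within distance $2\ell-1$ of $j$. By the girth bound, this component is a tree. The entries in other components are independent of all variables in this one, so we may ignore them.

Let $E$ be the edge set of the tree. For $z\in\{\pm1\}^E$,
$$\Pr[Z_E=z\mid s_j]=2^{-|E|}\sum_{E'\subseteq E}\mathbf E\Big[\prod_{ik\in E'}z_{ik}u_is_k\ \Big|\ s_j\Big].$$
A nonempty $E'$ is a forest, so it has a leaf other than $j$. The variable at that leaf occurs exactly once in the product, is independent of the others, and has mean zero. Only $E'=\emptyset$ contributes, so the probability is $2^{-|E|}$. ∎

*Proof of Theorem 5.* We use Corollary 3.3 of [BvH16]. It implies that a $T_0\times T_0$ matrix with independent centered entries bounded by $2$, supported on at most $r$ positions in each row and column, has expected norm $O(\sqrt r+\sqrt{\log T_0})$.

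Apply Markov's inequality twice. With probability at least $9/10$, the fraction $\eta$ of bad lines is at most $\epsilon/20$, and
$$\big\|Z-\mathbf E[Z\mid u,s]\big\|\le C_1\sqrt r$$
for a universal constant $C_1$. Assume that both hold.

On the good rows, $\mathbf E[Z\mid u,s]$ agrees with $\gamma A\operatorname{diag}(s)$. Lemma 4 therefore gives
$$\big\|Z_{\rm good}-\gamma(r/T_0)\,\mathbf 1s^\top\big\|\le(C_1+2)\sqrt r. \tag{2}$$

Set $a=\sqrt{T_0/(2r)}/(C_1+2)$ and $b=a\gamma r/T_0$. Let $Q$ be the uniform distribution on the rows of $aZ$, padded with zeros to length $T$. Let $P$ be uniform on the good rows. By (2), the second moment matrix of $P$ about $bs$ has norm at most
$$\frac{a^2(C_1+2)^2r}{(1-\eta)T_0}\le1.$$
So $P$ has covariance at most $I$, and its mean is within distance $1$ of $bs$.

Together with Lemma 5, this verifies the hypotheses of Lemma 3 for $S=[T_0]$ and $e=1$. Finally, $b\sqrt{T_0}=\Omega(\epsilon\sqrt r)$. ∎

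### 4.2 Constructing Isolating Graphs

The *word* of a route $(j_0,\dots,j_t)$ has $t$ letters. Its $i$-th letter is $\mathsf D$ if $j_i<j_{i-1}$, and $\mathsf U$ otherwise. The rules below apply to all pairs in $[T]$. Rounds above $T_0$ lie on no route.

**Lemma 6.** *For $\ell=3$, there is an isolating tournament.*

*Proof.* Call a pair *special* if some route from its larger member to its smaller member has word $\mathsf{DD}$, $\mathsf{DUD}$ or $\mathsf{DUU}$. In a special pair, the smaller round sees the larger. In every other pair, the larger sees the smaller.

Since the girth exceeds $12$, two points are joined by at most one route of length at most $3$. Suppose that $j$ sees every point of a route $(j,k,l,m)$.

- The pair $\{j,k\}$ is not special, so $k<j$.
- If $l<k$, then $(j,k,l)$ has word $\mathsf{DD}$, and $j$ does not see $l$. So $l>k$.
- The route between $j$ and $l$ now reads $\mathsf{DU}$ from either end. This pair is not special, so $l<j$.

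If $m<j$, the route from $j$ to $m$ reads $\mathsf{DUD}$ or $\mathsf{DUU}$. The pair is special, so $j$ does not see $m$. If $m>j$, then also $m>l$, and the route from $m$ to $j$ reads $\mathsf{DDU}$. The pair is not special, so again $j$ does not see $m$. Both cases give a contradiction. ∎

**Lemma 7.** *For $\ell=6$, there is an isolating view graph with $N(j)\subseteq[j]$ for all $j$ and with $\alpha\le3$.*

*Proof.* Let $\mathcal W=\{\mathsf{DD},\mathsf{DUD},\mathsf{DUUD},\mathsf{DUUU}\}$. Round $j$ sees an earlier round $k$ unless some route from $j$ to $k$ has its word in $\mathcal W$. It sees no later round.

A route of length at least $4$ from $j$ either begins with $\mathsf U$ or has a prefix whose word is in $\mathcal W$. In the first case, $j$ does not see the next point. In the second case, $j$ does not see the endpoint of the prefix. So the graph is isolating.

Let $a>b>c$ be independent. Each pair is joined by a route whose word, read from the larger end, lies in $\mathcal W$. Denote the words by $w_{ab},w_{bc},w_{ac}$. The three routes have at most $24$ edges in total, so their union is a tree. We claim that
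$$w_{ab}=\mathsf{DUUU}\qquad\text{and}\qquad w_{bc}\ne\mathsf{DUUU}. \tag{3}$$

Write the route from $a$ to $b$ as $(j_0,\dots,j_t)$. Let $b'$ be the point after $b$ on the route to $c$. Then $b'<b$ and $b'\ne c$. Suppose that $b'\ne j_{t-1}$. There are two cases.

- The line joining $b$ to $b'$ differs from the line joining $j_{t-1}$ to $b$. Then $w_{ab}$ is a proper prefix of $w_{ac}$.
- The two lines coincide. Then the route from $a$ to $c$ begins $(j_0,\dots,j_{t-1},b')$ and continues. Since $b'<b$, the word of this prefix is $w_{ab}$, possibly with a final $\mathsf U$ changed to $\mathsf D$. That word is in $\mathcal W$.

Both cases are impossible, because no word of $\mathcal W$ is a proper prefix of another. Hence $j_{t-1}=b'<b$. So $w_{ab}$ ends in $\mathsf U$, and $w_{ab}=\mathsf{DUUU}$.

Now suppose that $w_{bc}=\mathsf{DUUU}$, with route $(b,j_3,y,y',c)$. Then $y>j_3>j_2$, so $y\ne j_2$. The route from $a$ to $c$ is therefore $(a,j_1,j_2,j_3,y,y',c)$ or $(a,j_1,j_2,y,y',c)$. Both have length greater than $4$, a contradiction. This proves (3).

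If $a>b>c>c'$ were independent, applying (3) to $(a,b,c)$ and to $(b,c,c')$ would give contradictory conclusions about $w_{bc}$. ∎

**Lemma 8.** *For some $\ell=O(\log^*T)$, there is an isolating undirected view graph with $\alpha\le2$.*

*Proof.* By [CV86] (see also [Lin92]), there are $L=O(\log^*T)$ and a map $f$, from sequences of $L$ distinct elements of $[T]$ to $\{1,2,3\}$, such that
$$f(j_0,\dots,j_{L-1})\ne f(j_1,\dots,j_L)$$
whenever $j_0,\dots,j_L$ are distinct. The *type* of a route $(j_0,\dots,j_t)$ with $t\ge L$ is the bit recording which of these two values is larger.

Put $h=2L+2$ and $\ell=2(h+2)$. Two rounds see each other unless they are joined by a route of length $h$, $h+1$ or $h+2$ whose type differs from the type of its reversal.

Take a route $(j_0,\dots,j_{h+2})$. Its prefixes of lengths $h,h+1,h+2$ all have the same type. If their reversals also had a common type, the four values
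$$f(j_t,j_{t-1},\dots,j_{t-L+1}),\qquad t=h-1,\dots,h+2,$$
would be strictly monotone. This is impossible with three colors. So $j_0$ fails to see one of $j_h,j_{h+1},j_{h+2}$, and the graph is isolating.

Suppose three points are independent. Their three routes have at most $6(h+2)<4\ell$ edges, so they form a tree. The two routes leaving any one of the points share at least their first $h+h-(h+2)=2L$ edges, and so have the same type. This assigns a bit to each of the three points. The bits must be pairwise distinct, a contradiction. ∎

*Proof of Theorem 2.* We have $\sqrt r=\Theta(T^{1/(6\ell)})$. Apply Theorem 5 to the graphs of Lemmas 6, 7 and 8, with $T$ large in terms of $\epsilon$. ∎

## 5 Estimation on Expanders

This section proves Theorem 3 in a more general form. We return to the setting of Section 2.

**Theorem 6.** *Let $W$ be a nonnegative $T\times T$ matrix with $W_{jk}=0$ whenever $k\notin N(j)$. Put $\omega_j=\max_kW_{jk}$ and*
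$$\lambda=\Big(\|W-J\|^2+\sum_j\omega_j\Big)^{1/2}.$$
*Then Algorithm 1 satisfies $\|\hat\mu-\mu\|^2=O(\epsilon\lambda)$.*

For weights $w\in[0,\infty)^n$ and a label $y\in\mathbb R^d$, define the loss on block $k$ by
$$\varphi_k(w,y)=\min_{v\in F_k}\Big\{d_H(w,v)^2+\|m_k(v)-y\|^2\Big\}. \tag{4}$$
The loss is small when a slight change to $w$ gives block $k$ bounded covariance and mean close to $y$. In particular, $\varphi_k(g,\mu_k)=0$.

> **Algorithm 1: Fit-and-Transfer (run by round $j$)**
>
> 1. Compute the offline estimate $c_{N(j)}$. Denote its blocks by $y_{jk}$, $k\in N(j)$.
> 2. Let $w_j$ minimize $\ \lambda\langle w-\log w\rangle+\sum_{k\in N(j)}W_{jk}\,\varphi_k(w,y_{jk})\ $ over $w\in(0,1]^n$.
> 3. Let $v_j$ minimize $d_H(w_j,v)$ over $v\in F_j$.
> 4. Output $\hat\mu_j=m_j(v_j)$.

The expression in braces in (4) is jointly convex in $(w,v,y)$, so $\varphi_k$ is convex. When $w$ is strictly positive, the expression is strictly convex in $v$ and has a unique minimizer $v$. By Danskin's theorem, $\varphi_k$ is then differentiable at $(w,y)$. Its derivative in direction $(h,a)$ is
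$$\langle\rho h\rangle+2(y-m_k(v))^\top a,\qquad\text{where }\ \rho=\rho_k(w,y):=1-\sqrt{v/w}. \tag{5}$$
It follows that
$$\langle w\rho^2\rangle=d_H(w,v)^2\le\varphi_k(w,y). \tag{6}$$

Our first lemma shows that an error in the label has only a second-order cost.

**Lemma 9.** *For strictly positive $w,w'$ and any $y,y'$,*
$$\big\langle(\rho_k(w',y')-\rho_k(w,y))(w'-w)\big\rangle\ge-\tfrac12\|y'-y\|^2.$$

*Proof.* Let $v,v'$ be the minimizers in (4) at $(w,y)$ and $(w',y')$, and let $\rho,\rho'$ be the corresponding vectors from (5). Put $a=m_k(v'-v)$. Using $v'$ as a candidate in (4),
$$\varphi_k(w',y+a)\le d_H(w',v')^2+\|m_k(v)-y\|^2.$$
Bound the left side from below by the tangent plane at $(w,y)$. This gives
$$d_H(w',v')^2-d_H(w,v)^2\ge\langle\rho(w'-w)\rangle+2(y-m_k(v))^\top a.$$
Adding the same inequality with primed and unprimed variables exchanged, we obtain
$$\langle(\rho'-\rho)(w'-w)\rangle\ge2\|a\|^2-2(y'-y)^\top a\ge-\tfrac12\|y'-y\|^2.\qquad∎$$

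For the analysis, we introduce the weights of a learner that knows every block and every true label:
$$\bar w=\operatorname*{argmin}_{w\in(0,1]^n}\ \lambda\langle w-\log w\rangle+\sum_{k=1}^T\varphi_k(w,\mu_k).$$
The barrier ensures that $\bar w$ and each $w_j$ exist and are unique. Write $\bar\varphi_k=\varphi_k(\bar w,\mu_k)$ and $\bar\rho_k=\rho_k(\bar w,\mu_k)$. First-order optimality says that
$$\Big\langle\Big(\lambda(1-1/\bar w)+\sum_k\bar\rho_k\Big)(w-\bar w)\Big\rangle\ge0\qquad\text{for all }w\in[0,1]^n. \tag{7}$$

These weights fit all blocks well.

**Lemma 10.** *We have $\sum_k\bar\varphi_k\le\lambda\epsilon$.*

*Proof.* Convexity gives $0=\varphi_k(g,\mu_k)\ge\bar\varphi_k+\langle\bar\rho_k(g-\bar w)\rangle$. Summing over $k$ and using (7) with $w=g$,
$$\sum_k\bar\varphi_k\le\lambda\big\langle(1-1/\bar w)(g-\bar w)\big\rangle.$$
Where $g=1$, the term in brackets is nonpositive. On the remaining $\epsilon$-fraction of sensors, it equals $1-\bar w\le1$. ∎

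The main step is to show that the rounds approximately recover $\bar w$.

**Lemma 11.** *We have $\sum_jd_H(w_j,\bar w)^2\le C_0^2\lambda\epsilon$.*

*Proof.* Fix $j$ and put
$$h=w_j-\bar w,\qquad\xi_j=\langle h^2/\bar w\rangle,\qquad e_j=\sum_{k=1}^T(1-W_{jk})\bar\rho_k.$$
Note that $d_H(w_j,\bar w)^2\le\xi_j$. With $\rho_{jk}=\rho_k(w_j,y_{jk})$, optimality of $w_j$ gives
$$\Big\langle\Big(\lambda(1-1/w_j)+\sum_{k\in N(j)}W_{jk}\rho_{jk}\Big)h\Big\rangle\le0.$$
Combining this with (7) at $w=w_j$, we get
$$\lambda\Big\langle\frac{h^2}{w_j\bar w}\Big\rangle\le\langle e_jh\rangle-\sum_{k\in N(j)}W_{jk}\big\langle(\rho_{jk}-\bar\rho_k)h\big\rangle.$$

The left side is at least $\lambda\xi_j$, because $w_j\le1$. The first term on the right is at most $\lambda\xi_j/2+\langle\bar we_j^2\rangle/(2\lambda)$. By Lemma 9 and (1), the second term, including its sign, is at most
$$\tfrac12\sum_{k\in N(j)}W_{jk}\|y_{jk}-\mu_k\|^2\le\tfrac12\,\omega_jC_0^2\epsilon.$$
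Therefore
$$\xi_j\le\frac{\langle\bar we_j^2\rangle}{\lambda^2}+\frac{\omega_jC_0^2\epsilon}{\lambda}. \tag{8}$$

For each sensor $i$, the vector $(e_j^{(i)})_j$ is $J-W$ applied to $(\bar\rho_k^{(i)})_k$. Hence (6) and Lemma 10 give
$$\sum_j\langle\bar we_j^2\rangle\le\|W-J\|^2\sum_k\langle\bar w\bar\rho_k^2\rangle\le\|W-J\|^2\lambda\epsilon.$$
Summing (8) over $j$ yields
$$\sum_j\xi_j\le\frac\epsilon\lambda\Big(\|W-J\|^2+C_0^2\sum_j\omega_j\Big)\le C_0^2\lambda\epsilon.\qquad∎$$

*Proof of Theorem 6.* Let $\bar v_j\in F_j$ attain the minimum defining $\bar\varphi_j$. By the choice of $v_j$ and the triangle inequality,
$$d_H(v_j,\bar v_j)\le2\,d_H(w_j,\bar v_j)\le2\big(d_H(w_j,\bar w)+\bar\varphi_j^{1/2}\big).$$
Lemma 1 now gives
$$\|\hat\mu_j-\mu_j\|\le\sqrt{12}\,d_H(v_j,\bar v_j)+\|m_j(\bar v_j)-\mu_j\|\le8\big(d_H(w_j,\bar w)+\bar\varphi_j^{1/2}\big).$$
Square and sum over $j$. By Lemmas 10 and 11, $\|\hat\mu-\mu\|^2\le128(C_0^2+1)\lambda\epsilon$. ∎

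*Proof of Theorem 3.* Let $W$ be $T/\Delta$ times the adjacency matrix. Then $\lambda^2\le T^2\nu^2/\Delta^2+T^2/\Delta$. The squares of the adjacency eigenvalues sum to $T\Delta$, so
$$\nu^2\ge\frac{\Delta(T-\Delta)}{T-1}\ge\frac\Delta2.$$
Thus $\lambda\le\sqrt3\,T\nu/\Delta$, and Theorem 6 applies. ∎

*Proof of Corollary 4.* (a) For infinitely many $T$, Alon [Alo94] constructs regular triangle-free graphs with $\Delta=\Theta(T^{2/3})$ and $\nu=O(T^{1/3})$. Theorem 3 gives the upper bound. The neighbors of a vertex form an independent set, so Theorem 1 gives the lower bound. Every chain has at most two rounds.

(b) Put $W_{jj}=1$, and put $W_{jk}=2$ when $j$ sees $k\ne j$. Then $W-J$ is a random skew-symmetric sign matrix. Its norm is $O(\sqrt T)$ with probability $1-o(1)$, so Theorem 6 gives the upper bound. A union bound shows that all chains have size $O(\log T)$.

For the lower bound, take the tournament of Theorem 2(a) on $m=\lfloor\frac12\log_2T\rfloor$ rounds. Embed it greedily, choosing its $i$-th vertex from the $i$-th of $m$ disjoint groups of size $\lfloor T/m\rfloor$. This fails with probability at most $m(1-2^{-m})^{\lfloor T/m\rfloor}=o(1)$. The lower bound transfers by setting all other blocks to zero. ∎

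**Remark 7.** One step of forwarding removes the obstruction for tournaments. A round of maximum out-degree reaches every other round in at most two steps. Removing such rounds one at a time shows that the two-step views make $[T]$ a chain. So if each round also receives the data seen by the rounds it sees, the error in Theorem 2(a) drops from a power of $T$ to $O(\sqrt\epsilon)$.

## Appendix

### A Proof of Lemma 4

Let $p<q$ be primes congruent to $1$ modulo $4$, with $p$ a quadratic nonresidue modulo $q$. Lubotzky, Phillips and Sarnak [LPS88] construct a connected $(p+1)$-regular bipartite graph with $q(q^2-1)/2$ vertices on each side. Its girth is at least $\log_p(q^4/4)$, and its nontrivial eigenvalues have absolute value at most $2\sqrt p$.

Put $y=2(2x)^\ell$. It suffices to find such primes with $p\in(x,2x]$ and $q\in(y,2y]$. Indeed, $q>2p^\ell$ then gives girth greater than $4\ell$, and each side has at most $q^3/2\le32(2x)^{3\ell}$ vertices.

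There are $\Omega(x/\log x)$ primes $p\equiv1\pmod4$ in $(x,2x]$. For each, choose a reduced residue class modulo $4p$ that is $1$ modulo $4$ and a nonresidue modulo $p$. By quadratic reciprocity, any prime $q\in(y,2y]$ in this class is suitable.

The expected number of primes of $(y,2y]$ in the class is $(\pi(2y)-\pi(y))/(2(p-1))$. Summed over $p$, these quantities total $\Omega(y/\log^2y)$. Since $\ell\ge3$, all the moduli are at most $y^{2/5}$ once $x$ exceeds a universal constant.

The Bombieri–Vinogradov theorem [Dav00, Chapter 28] implies that the deviations from the expected counts, summed over all moduli up to $y^{2/5}$ with any one reduced class for each, total $O(y/\log^3y)$. So for large $x$, one of the chosen classes contains a prime in $(y,2y]$. ∎
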